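# A Ridge Generation Algorithm with a Nearly Optimal Worst-Case Rate for Semi-Markov Decision Processes on Compact Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan and Adelman solve the infinite dimensional linear programs of a deterministic semi-Markov decision process by generating piecewise linear ridge functions. Their convergence theorem gives no rate, and it presupposes that the generated breakpoints do not collapse. We show that their algorithm can fail without this hypothesis, and we give a randomized modification that does not need it. We consider feasible problems with a compact state-action set, states in $\mathbb R^q$, bounded lower semi-continuous costs and continuous transition times. Transitions may be deterministic and continuous, or stochastic and Lipschitz. The objective values converge, and every weak limit point of the primal solutions is optimal. If some optimal bias function has finite variation norm, then with high probability a budget of $n$ generated hat functions suffices for an optimality gap of $O(n^{-1/2-3/(2q)}\log^3 n)$. No choice of $n$ hat functions has a better worst-case exponent. The algorithm uses two global optimization oracles, and with high probability the number of calls is polynomial in the dimension and the reciprocal of the tolerance.

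## 1 Introduction

In the linear programming approach to approximate dynamic programming, due to Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003), the value function is restricted to the span of finitely many basis functions. Klabjan and Adelman (2007) let the algorithm choose these functions. For a deterministic semi-Markov decision process (SMDP) with the average cost criterion, they alternate between solving a restricted primal/dual pair and adding the hat-shaped ridge function whose flow balance constraint is most violated. We call this the KA algorithm.

Their main result is Theorem 7 (we follow the numbering of the July 2006 manuscript). It states that a subsequence of the primal solutions converges weakly to an optimal solution, and that the upper limit of the corresponding dual solutions is optimal. It assumes that the generated breakpoint triples have a nondegenerate accumulation point. This is a property of the infinite run and not of the data. The theorem also leaves open how many basis functions are needed.

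In this paper we show that the hypothesis cannot be deleted. Even with well separated breakpoints, the KA algorithm can stall for a number of iterations that is exponential in the state dimension $q$. We then modify the algorithm and recover the conclusions of Theorem 7 under its assumptions on the data, with no hypothesis on the run. For deterministic problems, with high probability, the modified algorithm reaches tolerance $\epsilon$ in flow balance and in the primal/dual difference after generating at most

$$\min\Big\{C\,q^2\epsilon^{-2}\log^2(q/\epsilon),\;\; C_q\big(\epsilon^{-1}\log^3(1/\epsilon)\big)^{2q/(q+3)}\Big\}$$

hat functions. This bound requires no regularity of the bias function. When an optimal bias has finite variation norm, or is Hölder smooth of order below $(q+3)/2$, it yields rates for the optimality gap that are worst-case optimal up to logarithms. The algorithm need not know which case holds. The results extend to Lipschitz stochastic transitions.

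Hernández-Lerma and Lasserre (1998) prove convergence of approximation schemes for infinite linear programs, and Mohajerin Esfahani *et al.* (2018) give explicit error bounds for a prescribed basis. Adelman and Klabjan (2012) adapt ridge generation to joint replenishment. For discounted problems, Fathi and Lee (2026) generate basis functions, which are not ridge functions, by applying the Bellman operator. Pakiman *et al.* (2020) sample ridge functions at random, which avoids separation over basis functions. They obtain the rate $n^{-1/2}$ when the value function has a square integrable representing density.

The exponent $1/2+3/(2q)$ comes from approximation theory. Matoušek (1996), Bach (2017) and Siegel (2023) show that uniform approximations of this order exist for a known target function. Greedy algorithms attain entropy rates in Hilbert spaces, see Li and Siegel (2023). The closest analysis to ours is by Li and Zhang (2026), who treat $L_p$ with $2<p<\infty$. They dominate the dual iterates by a Rademacher–Menshov inequality and then compare volumes in a weighted Hilbert space. Our Proposition 3 follows this scheme. Our problem, however, is nonsmooth, contains uniform approximation as a special case, and has no reference measure.

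Our main idea is to stabilize the primal solution by placing random prices on the binary digits of a transition. Entropy stabilizes column generation in boosting in a similar way, see Warmuth *et al.* (2008), but here an entropy would involve exponentially many cells. Random prices go back to the perturbed leader method, see Kalai and Vempala (2005). Laplace prices on a small separating set appear in Syrgkanis *et al.* (2016), and the curvature property we need is a form of the differential consistency of Abernethy *et al.* (2015). Such perturbations are known to give oracle-efficient $n^{-1/2}$ rates in nonconvex online learning (Suggala and Netrapalli, 2020). We show that they also provide enough curvature for the volume argument, and hence for the optimal exponent.

Section 2 states the linear programs and the assumptions. Section 3 introduces our ridge functions and gives the lower bound. Section 4 treats the problem with a fixed basis. Section 5 contains the algorithm, the main theorem and the counterexamples. Three technical proofs are in the appendices.

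## 2 Overview of Infinite Dimensional Linear Programming for SMDPs

We write $\mathbb C(X)$ for the continuous functions and $\mathbb B(X)$ for the bounded Borel functions on $X$. The Euclidean norm is $|\cdot|$. The letter $C$ denotes absolute constants and $C_q$ denotes constants that depend only on $q$. Their values may change between occurrences.

### 2.1 Formulation

Let $K\subseteq X\times A$ be the set of admissible state-action pairs $z=(x,a)$, where $X$ and $A$ are Borel spaces. A pair $z$ costs $c(z)$, lasts $\tau(z)$ time units, and leads to a state drawn from a stochastic kernel $Q(\cdot|z)$. In the deterministic case $Q(\cdot|z)$ is the point mass at $s(z)$. Define

$$Tu(z)=u(x)-\int_X u\,dQ(\cdot|z).$$

The primal problem (P), over finite measures $\mu\ge0$ on $K$, is

$$\rho^*=\inf\Big\{\int c\,d\mu:\ \int\tau\,d\mu=1,\ \ \int Tu\,d\mu=0\ \text{ for all }u\in\mathbb C(X)\Big\}.$$

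The last constraints express flow balance. They equate two finite measures on $X$, so they extend to all $u\in\mathbb B(X)$. The dual problem (D) is

$$\sup\{\rho:\ \rho\tau+Tu\le c\text{ on }K,\ u\in\mathbb B(X)\}.$$

Integrating its constraint shows that $\rho\le\rho^*$ for every feasible $(\rho,u)$.

### 2.2 Assumptions

**Assumption A1.** *$K$ is compact, and $X$ is a compact subset of the unit ball of $\mathbb R^q$.*

**Assumption A2.** *$\tau$ is continuous, $c$ is bounded and lower semi-continuous, both are nonnegative, and $c+\tau\ge1$.*

**Assumption A3.** *(P) is feasible, and a number $\bar\rho\ge\rho^*$ is given.*

The cost of any feasible solution can serve as $\bar\rho$.

**Assumption A4.** *There are a continuous map $\phi:K\to[-1,1]^d$ and a constant $L\ge1$ such that $|Tf(z)-Tf(z')|\le L\|\phi(z)-\phi(z')\|_\infty$ for all $z,z'\in K$ and all 1-Lipschitz $f$.*

Every deterministic problem with continuous $s$ satisfies A4 with $\phi(z)=(x,s(z))$, $d=2q$ and $L=2\sqrt q$. No modulus of continuity is needed. A stochastic problem satisfies A4 with $\phi(z)=z$ if the actions lie in a finite dimensional cube and $Q$ is Lipschitz in the Wasserstein-1 distance.

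After the states are rescaled, Assumptions B1–B10 of Klabjan and Adelman (2007) imply A1–A4. Feasibility follows from their Theorem 1. Their Assumption B8 also implies the following condition, which we use only for the limit of the dual solutions.

**Condition (R).** *Transitions are deterministic, and every state can be reached from every other state with uniformly bounded total cost and time.*

We assume A1–A4 from now on. By A4 and the density of Lipschitz functions, $Tu$ is continuous for every $u\in\mathbb C(X)$. By A2, a feasible measure has mass at most $1+\int c\,d\mu$. Weak compactness and lower semi-continuity therefore give an optimal solution $\mu^*$ of (P).

## 3 Ridge Functions

The hat function $H$ with breakpoints $b_1<b_2<b_3$ vanishes outside $(b_1,b_3)$, equals 1 at $b_2$, and is affine on $[b_1,b_2]$ and on $[b_2,b_3]$. We also call $x\mapsto H(r\cdot x)$ a hat function, with ridge vector $r$. A ridge function is a finite linear combination of these. We generate only the *hinges*

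$$\mathcal H=\{x\mapsto(r\cdot x-b)_+:\ |r|=1,\ |b|\le1\}.$$

On $X$, a hinge is twice the hat function with breakpoints $(b,b+2,b+4)$. Hinges are 1-Lipschitz and satisfy $|Th|\le2$.

The *variation norm* $\|v\|_{\mathcal H}$ is the infimum of all $V$ such that $v$ is a uniform limit on $X$ of functions $w_0+\sum_{i\ge1}w_ih_i$ with $h_i\in\mathcal H$ and $\sum_{i\ge1}|w_i|\le V$. The *imbalance* of a measure $\mu$ on $K$ is $I(\mu)=\sup_{h\in\mathcal H}|\int Th\,d\mu|$. Since $T$ annihilates constants, every $v$ of finite variation norm satisfies

$$\Big|\int Tv\,d\mu\Big|\le\|v\|_{\mathcal H}\,I(\mu).\tag{1}$$

Put $\sigma=(q+3)/2$. Mao *et al.* (2024, Theorem 1) prove the embedding

$$\|v\|_{\mathcal H}\le C_q\|v\|_{H^\sigma(\mathbb R^q)},\tag{2}$$

where $H^\sigma$ is the $L_2$-Sobolev space. In particular, hinges and constants span a dense subspace of $\mathbb C(X)$.

The next lemma is the only geometric input to our rate. Its constant does not depend on the measure. The proof, in Appendix A, uses a covering device of Matoušek (1996) and Siegel (2023).

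**Lemma 1.** For every probability measure $\omega$ on $X$ and every integer $j\ge1$ there is a subspace $U\subseteq\mathbb B(X)$ with $\dim U\le j/2$ such that

$$\inf_{f\in U}\|h-f\|^2_{L_2(\omega)}\le C_q\,j^{-3/q}\qquad\text{for all }h\in\mathcal H.$$

### 3.1 A Lower Bound

The following bound applies to every method of choosing hat functions. It transfers a known sign-counting bound from approximation theory (see Siegel, 2023) to (D). We include the proof in Appendix B. Here $C^\alpha$ is the Hölder space $C^{k,\alpha-k}(\mathbb R^q)$ with $k=\lceil\alpha\rceil-1$.

**Proposition 1.** Let $0<\alpha\le\sigma$ and $n\ge2$. There is a deterministic SMDP satisfying A1–A4 and (R), with $\rho^*=1$ and an optimal bias $f$, such that the following hold.

1. $\|f\|_{C^\alpha}\le1$. If $\alpha=\sigma$, then also $\|f\|_{\mathcal H}\le1$.
2. If $(\rho,u)$ is feasible to (D) and $u$ is a combination of $n$ hat functions, then $\rho^*-\rho\ge c_{q,\alpha}(n\log n)^{-\alpha/q}$, where $c_{q,\alpha}>0$ depends only on $q$ and $\alpha$.

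## 4 Finding Weights

Fix a tolerance $0<\epsilon\le1/2$. Let $\nu$ be the least positive integer with $2L\,2^{-\nu}\le(\epsilon/(d\nu))^3/100$, and set

$$m=d\nu,\qquad\gamma=\frac{(\epsilon/m)^3}{100},\qquad B=\frac{5m}{\gamma},\qquad\kappa=\frac{\gamma^2}{m},\qquad\zeta=\frac\kappa B.$$

Then $\log_2(1/\epsilon)\le m\le Cd\log(dL/\epsilon)$. In the deterministic case $m\le Cq\log(q/\epsilon)$. We also have $2\zeta\le\gamma\le\epsilon/400$. Let $G=2+\sup c+(1+\bar\rho)\sup\tau$.

Throughout this section a finite set $S\subset\mathcal H$ and a level $\ell\in[-1,\bar\rho]$ are fixed. Let $g=(g_1,\dots,g_{n_g})$ list the functions

$$0,\qquad c-\ell\tau,\qquad\pm Th\quad(h\in S).$$

They are all bounded by $G$ in absolute value. For a probability measure $\pi$ put $\Phi(\pi)=\max_i\int g_i\,d\pi\ge0$. Thus $\Phi(\pi)=0$ means that $\pi$ has average cost at most $\ell$ and balances every hinge in $S$.

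### 4.1 Prices on Digits

Index the coordinates of $y\in\{-1,1\}^m$ by pairs $(j,l)$ with $j\le d$ and $l\le\nu$. Let

$$\bar K=\Big\{(z,y):\ z\in K,\ \ \Big|\phi_j(z)-\sum_{l=1}^\nu2^{-l}y_{jl}\Big|\le2^{-\nu}\text{ for all }j\Big\}.$$

Every $z\in K$ has at least one such *code* $y$. Let $Y$ be the set of codes that occur. For the analysis, choose a pair $z_y$ with code $y$ for each $y\in Y$, and put $\hat h(y)=Th(z_y)$. By A4,

$$|Th(z)-\hat h(y)|\le\gamma\qquad\text{for }(z,y)\in\bar K,\ h\in\mathcal H.\tag{3}$$

The algorithm never enumerates $Y$.

Let $\xi\in\mathbb R^m$ have the Laplace density $2^{-m}e^{-\|\xi\|_1}$. For $v\in\mathbb R^Y$ and probability vectors $p,p'$ on $Y$ define, with $0/0=0$,

$$F(v)=\mathbb E\max_{y\in Y}(\xi\cdot y+v_y),\qquad\Gamma(p)=\inf_v\,(F(v)-v\cdot p),\qquad\Delta(p,p')=\sum_y\frac{(p_y-p'_y)^2}{p_y+p'_y}.$$

The function $\Gamma$ is concave and upper semi-continuous. Since $F(v)\ge\max_yv_y$ and $F(0)\le\mathbb E\|\xi\|_1=m$, we have $0\le\Gamma\le m$. The following curvature estimate is proved in Appendix C.

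**Lemma 2.** For all probability vectors $p,p'$ on $Y$,

$$\Gamma\Big(\frac{p+p'}2\Big)\ge\frac{\Gamma(p)+\Gamma(p')}2+\frac{\Delta(p,p')}{40m}.$$

For a probability measure $\pi$ on $\bar K$, let $p(\pi)$ be its marginal on $Y$. The *master problem* is

$$J^*=\inf_\pi J(\pi),\qquad J(\pi)=B\,\Phi(\pi)-\Gamma(p(\pi)).\tag{4}$$

### 4.2 Solving the Master Problem

We use a *row oracle*. Given $\xi$ and a probability vector $w\in\mathbb R^{n_g}$, it returns a point of $\bar K$ that minimizes

$$B\,w\cdot g(z)-\xi\cdot y$$

to within $\kappa$. Its answer is assumed to be a Borel function of its input. Up to the nonnegative weight on $c-\ell\tau$, this is the row separation problem of Klabjan and Adelman (2007) with $m$ extra binary variables and $2d$ extra inequalities. In the deterministic case it is a mixed integer linear program whenever $c$, $\tau$, $s$ and $K$ have mixed integer linear descriptions.

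> **Algorithm 1: The row sampling algorithm** (input $S$, $\ell$ and $\beta'\in(0,1)$)
>
> 1. Set $M=\big\lceil2G^2\zeta^{-2}\log\big(4(n_g+1+(24/\zeta)^{q+1})/\beta'\big)\big\rceil$.
> 2. Draw independent copies $\xi_1,\dots,\xi_M$ of $\xi$. Redraw the whole batch until $\frac1M\sum_t\|\xi_t\|_1\le2m$.
> 3. For $t=1,\dots,M$, let $w_t$ be the probability vector with $w_{t,i}\propto\exp\big(\zeta G^{-2}\sum_{t'<t}g_i(z_{t'})\big)$, and let $(z_t,y_t)$ be the answer of the row oracle to $(\xi_t,w_t)$.
> 4. Return the empirical distribution $\hat\pi$ of the points $(z_t,y_t)$ and the vector $\bar w=\frac1M\sum_tw_t$.

**Proposition 2.** The output of Algorithm 1 has the following properties.

1. $\bar w\cdot g(z)\ge\Phi(\hat\pi)-\gamma$ for all $z\in K$.
2. With probability at least $1-\beta'$ there is a probability measure $\bar\pi$ on $\bar K$ with $J(\bar\pi)\le J^*+4\kappa$ and
$$\Big|\int Th\,d\hat\pi-\hat h\cdot p(\bar\pi)\Big|\le2\gamma\qquad\text{for all }h\in\mathcal H.$$

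*Proof.* Exponential weights with step $\eta$ and payoffs in $[-G,G]$ has average regret at most $\log(n_g)/(\eta M)+\eta G^2/2$ on every payoff sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $\eta=\zeta G^{-2}$ this gives

$$\Phi(\hat\pi)\le\frac1M\sum_tw_t\cdot g(z_t)+\zeta.\tag{5}$$

For every $z\in K$ the oracle guarantees $Bw_t\cdot g(z)\ge Bw_t\cdot g(z_t)-2\|\xi_t\|_1-\kappa$. Averaging and using (5), we get

$$\bar w\cdot g(z)\ge\Phi(\hat\pi)-(4m+2\kappa)/B\ge\Phi(\hat\pi)-\gamma.$$

This proves the first statement.

Let $\pi_t$ be the law of the answer $(z(\xi),y(\xi))$ to the query $(\xi,w_t)$, where $w_t$ is held fixed and $\xi$ is a fresh Laplace vector. Put $v_y=-\inf\{Bw_t\cdot g(z):(z,y)\in\bar K\}$. Every $\pi$ satisfies

$$J(\pi)\ge-v\cdot p(\pi)-\Gamma(p(\pi))\ge-F(v),$$

so $J^*\ge-F(v)$. For every $v'$ we have $\mathbb E[\xi\cdot y(\xi)]+v'\cdot p(\pi_t)\le F(v')$, so $\mathbb E[\xi\cdot y(\xi)]\le\Gamma(p(\pi_t))$. Therefore

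$$B\int w_t\cdot g\,d\pi_t-\Gamma(p(\pi_t))\le\mathbb E\big[Bw_t\cdot g(z(\xi))-\xi\cdot y(\xi)\big]\le-F(v)+\kappa\le J^*+\kappa.\tag{6}$$

Discretizing $r$ and $b$ to accuracy $\zeta/8$ gives a uniform $\zeta/4$-net of $\mathcal H$ with at most $(24/\zeta)^{q+1}$ elements. Consider the sequences $f_t=g_i$, the sequence $f_t=w_t\cdot g$, and the sequences $f_t=Th$ with $h$ in the net. If the batch is not redrawn, the terms $f_t(z_t)-\int f_t\,d\pi_t$ are martingale differences with conditional range of length at most $2G$. By the Azuma–Hoeffding inequality, their average exceeds $\zeta$ in absolute value with probability at most $2\exp(-M\zeta^2/(2G^2))$. The union of these bad events has probability at most $\beta'/2$. Redrawing conditions on an event that has probability at least $1/2$ by Markov's inequality, so the union has probability at most $\beta'$.

Suppose that no bad event occurs, and let $\bar\pi=\frac1M\sum_t\pi_t$. By (5),

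$$\Phi(\bar\pi)\le\Phi(\hat\pi)+\zeta\le\frac1M\sum_t\int w_t\cdot g\,d\pi_t+3\zeta.$$

Concavity of $\Gamma$ and (6) now give $J(\bar\pi)\le J^*+4\kappa$. Passing from the net to $\mathcal H$ gives $|\int Th\,d(\hat\pi-\bar\pi)|\le2\zeta\le\gamma$ for every hinge. Together with (3), this completes the proof. □

## 5 The Algorithm

The outer loop uses a *hinge oracle*, also assumed Borel. Given a finitely supported probability measure $\pi$, it either returns $h\in\mathcal H$ with $|\int Th\,d\pi|>\epsilon/2$ or correctly reports that $I(\pi)\le\epsilon$. It need not find a most violated hinge.

> **Algorithm 2: The ridge generation algorithm** (input $\epsilon\in(0,1/2]$ and $\beta\in(0,1)$)
>
> Set $S=\emptyset$ and $\ell=\bar\rho$. For $k=1,2,\dots$ do the following.
>
> 1. Run Algorithm 1 with $\beta'=\beta/(k(k+1))$ to obtain $\hat\pi$ and $\bar w$.
> 2. If $\Phi(\hat\pi)>\gamma$, write $\bar w\cdot g=\lambda(c-\ell\tau)-Tv$, where $\lambda$ is the weight of $c-\ell\tau$ in $\bar w$ and $v\in\operatorname{span}S$. Return $\rho=\ell$, $u=v/\lambda$ and the stored measure $\mu$, and stop.
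> 3. Otherwise call the hinge oracle on $\hat\pi$. If it returns $h$, add $h$ to $S$.
> 4. If it reports $I(\hat\pi)\le\epsilon$, store as $\mu$ the marginal of $\hat\pi/\int\tau\,d\hat\pi$ on $K$, and replace $\ell$ by $\ell-\epsilon$.

Our main result follows.

**Theorem 1.** Assume A1–A4 and let $\Theta=2(1+\bar\rho)$. Algorithm 2 is well defined and stops with probability one.

1. (Accuracy) The pair $(\rho,u)$ is feasible to (D). The measure $\mu$ has finite support, and
$$\int\tau\,d\mu=1,\qquad\mu(K)\le\Theta,\qquad I(\mu)\le\Theta\epsilon,\qquad\int c\,d\mu\le\rho+\Theta\epsilon.\tag{7}$$
For every $v\in\mathbb C(X)$,
$$0\le\rho^*-\rho\le\Theta\Big[\epsilon\,(1+\|v\|_{\mathcal H})+\sup_K\,(\rho^*\tau+Tv-c)_+\Big].\tag{8}$$

2. (Complexity) With probability at least $1-\beta$, the number $n$ of generated hinges satisfies
$$n\le\min\Big\{31000\,\frac{m^2}{\epsilon^2},\ \ C_q\Big(\frac{m^3}\epsilon\Big)^{2q/(q+3)}\Big\}.\tag{9}$$
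There are at most $n+\bar\rho/\epsilon+3$ iterations. When (9) holds, the number of oracle calls is bounded by a polynomial in $q$, $m$, $G$, $\bar\rho$, $1/\epsilon$ and $\log(1/\beta)$.

3. (Convergence) Let $(\mu_j,\rho_j,u_j)$ be outputs for any tolerances $\epsilon_j\to0$. Then $\rho_j\to\rho^*$, the sequence $\{\mu_j\}$ is weakly relatively compact, and each of its limit points is optimal to (P). Subtract constants so that all $u_j$ vanish at a fixed state. If they are then uniformly bounded, which is always the case under (R), the pair $(\rho^*,\limsup_ju_j)$ is optimal to (D).

Statements 1 and 3 hold for every terminating run, so randomness affects only the amount of work. Before the proof we establish the estimate behind the second bound in (9). It adapts the argument of Li and Zhang (2026) to probability vectors and to constraints that hold only approximately.

**Proposition 3.** Let $N\ge1$, let $h_1,\dots,h_N\in\mathcal H$, and let $p_1,\dots,p_{N+1}$ be probability vectors on $Y$. Put $\eta_k=p_k-p_{k+1}$. Suppose that

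$$|\hat h_k\cdot\eta_k|\ge\epsilon/4\quad(k\le N),\qquad|\hat h_i\cdot\eta_k|\le6\gamma\quad(i<k\le N).\tag{10}$$

Suppose also that $\Delta(p_k,p_l)\le t_l-t_k$ for $k<l$, where $t_{N+1}-t_1\le\Lambda$ and $\Lambda\ge1$. With $R=1+\lfloor\log_2N\rfloor$,

$$\epsilon^2\le C_q\big(\Lambda^2R^2N^{-1-3/q}+\gamma^2N\big).$$

*Proof.* Let $P(y)=\max_kp_k(y)$ and $W=\sum_yP(y)$. We first bound $W$. We have

$$|\sqrt{p_k}-\sqrt{p_l}\,|^2\le\Delta(p_k,p_l)\le t_l-t_k.$$

Each interval $[1,k]$ splits into dyadic blocks $[1+i2^j,1+(i+1)2^j]$, at most one for each $j=0,\dots,R-1$. By the Cauchy–Schwarz inequality, $\max_k(\sqrt{p_k(y)}-\sqrt{p_1(y)})^2$ is at most $R$ times the sum of the squared increments of $\sqrt{p_k(y)}$ over all dyadic blocks in $[1,N+1]$. After summation over $y$, the blocks of any one length contribute at most $\Lambda$. Hence

$$W\le2+2R^2\Lambda\le4R^2\Lambda.\tag{11}$$

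Next we bound a determinant. Let $x_y$ be the state component of $z_y$, and consider the probability measure

$$\omega=\frac1{2W}\sum_yP(y)\big(\delta_{x_y}+Q(\cdot|z_y)\big).$$

By Jensen's inequality, $\sum_yP(y)\,Tf(z_y)^2\le4W\|f\|_{L_2(\omega)}^2$ for $f\in\mathbb B(X)$. By Lemma 1, for every $j$ all the $\hat h_i$ lie within squared distance $C_qWj^{-3/q}$ of a subspace of $L_2(P)$ of dimension at most $j/2$.

Let $\Sigma$ be the Gram matrix of $\hat h_1,\dots,\hat h_N$ in $L_2(P)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The Eckart–Young theorem gives

$$\frac j2\,\lambda_j\le\sum_{i>j/2}\lambda_i\le C_qNWj^{-3/q}.$$

Put $\chi=WN^{-3/q}$. Then $\lambda_j+\chi\le C_q\chi(N/j)^{1+3/q}$. Since $N^N/N!\le e^N$,

$$\det(\Sigma+\chi\,\mathrm{Id})^{1/N}\le C_q\chi.\tag{12}$$

Finally we bound the same determinant from below. Let $e_i$ be the unit vectors of $\mathbb R^N$. In $L_2(P)\oplus\mathbb R^N$ define

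$$a_i=(\hat h_i,\sqrt\chi\,e_i),\qquad b_k=\Big(\frac{\eta_k}P,\ -\frac1{\sqrt\chi}\sum_{i<k}(\hat h_i\cdot\eta_k)\,e_i\Big).$$

The Gram matrix of the $a_i$ is $\Sigma+\chi\,\mathrm{Id}$. We have $\langle a_i,b_k\rangle=0$ for $i<k$ and $|\langle a_k,b_k\rangle|\ge\epsilon/4$. So the distance from $a_k$ to the span of its predecessors is at least $\epsilon/(4\|b_k\|)$. The Gram determinant is the product of the squares of these distances.

Since $P\ge(p_k+p_{k+1})/2$, we have $\|b_k\|^2\le2(t_{k+1}-t_k)+36\gamma^2N/\chi$. The inequality of arithmetic and geometric means and (12) yield

$$\frac{\epsilon^2}{16}\le C_q\,\chi\Big(\frac{2\Lambda}N+\frac{36\gamma^2N}\chi\Big).$$

Substituting $\chi$ and (11) proves the claim. □

*Proof of Theorem 1.* We first show termination. If step 4 is executed at level $\ell$, then $\int(c-\ell\tau)\,d\hat\pi\le\gamma<\epsilon$. For $\ell\le-\epsilon$ we would have $c-\ell\tau\ge\epsilon(c+\tau)\ge\epsilon$, so $\ell>-\epsilon$. Thus step 4 occurs at most $\bar\rho/\epsilon+2$ times, and all levels lie in $[-1,\bar\rho]$.

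When a hinge $h$ is added, $|\int Th\,d\hat\pi|>\epsilon/2$, while $|\int Th'\,d\hat\pi|\le\gamma$ for all $h'\in S$. Hence $\|h-h'\|_\infty\ge\epsilon/8$. Since $\mathcal H$ is compact, only finitely many hinges are added. Each redrawing loop ends with probability one. This proves termination and the iteration count.

Next we prove statement 1. At termination, Proposition 2 gives

$$\lambda(c-\ell\tau)-Tv\ge\Phi(\hat\pi)-\gamma>0\qquad\text{on }K.$$

Integration against $\mu^*$ yields $\lambda(\rho^*-\ell)>0$. So $\lambda>0$, and $(\ell,v/\lambda)$ is feasible to (D). Moreover $\ell<\rho^*\le\bar\rho$, so step 4 has been executed.

Its last execution took place at level $\rho+\epsilon\le\bar\rho$. The measure $\hat\pi$ of that iteration satisfies

$$1\le\int(c+\tau)\,d\hat\pi\le(1+\bar\rho)\int\tau\,d\hat\pi+\gamma.$$

Hence $\int\tau\,d\hat\pi\ge1/\Theta$. The same bound holds at every execution of step 4, so the normalization there is legitimate. Now (7) follows, its last part from $\int c\,d\mu\le\rho+\epsilon+\Theta\gamma\le\rho+\Theta\epsilon$. To obtain (8), integrate $\rho^*\tau+Tv-c$ against $\mu$ and apply (1) and (7).

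We turn to statement 2. Since $\sum_k1/(k(k+1))=1$, with probability at least $1-\beta$ the second conclusion of Proposition 2 holds in every iteration. Assume this, and assume $n\ge2$. Number the iterations that add a hinge by $k=1,\dots,n$. Let $h_k$ be the hinge added, $J_k$ the objective (4), and $J_k^*$ its infimum. Let $\bar\pi_k$ be the measure from Proposition 2 and $p_k=p(\bar\pi_k)$. Put $N=n-1$.

Proposition 2 gives $|\hat h_k\cdot p_k|\ge\epsilon/2-2\gamma$, and $|\hat h_i\cdot p_k|\le3\gamma$ for $i<k$. This implies (10).

The set $S$ only grows and the level only falls, so $J_k\le J_l$ pointwise for $k<l$. We have $J_k^*\ge-m$. Also $J_k^*\le B\gamma=5m$, because the algorithm did not stop in that iteration. By convexity of $\Phi$ and Lemma 2,

$$J_k^*\le J_k\Big(\frac{\bar\pi_k+\bar\pi_l}2\Big)\le\frac{J_k^*+J_l^*}2+4\kappa-\frac{\Delta(p_k,p_l)}{40m}\qquad(k<l).$$

Therefore $\Delta(p_k,p_l)\le t_l-t_k$ with $t_k=20mJ_k^*+160\gamma^2k$. Since $160\gamma^2\le\epsilon^2/256$,

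$$t_n-t_1\le120m^2+N\epsilon^2/256.$$

On the other hand, (10), the bound $|\hat h_k|\le2$ and the Cauchy–Schwarz inequality give $\epsilon^2/16\le8\Delta(p_k,p_{k+1})$. Summing over $k$ yields $N\epsilon^2/128\le t_n-t_1$. We conclude that

$$N\le30720\,m^2/\epsilon^2,\qquad t_n-t_1\le240m^2.$$

This proves the first bound in (9).

Now apply Proposition 3 with $\Lambda=240m^2$. The bound on $N$ gives $R\le Cm$ and $\gamma^2N\le4(\epsilon/m)^4\le4\epsilon^2(\epsilon/m)^2$. Thus

$$\epsilon^2\le C_q\big(m^6N^{-1-3/q}+\epsilon^2(\epsilon/m)^2\big).$$

If $C_q(\epsilon/m)^2\le1/2$, the last term can be absorbed, and the second bound in (9) follows. Otherwise the first bound shows that $n$ is at most a constant depending on $q$, and the second bound again holds. The total number of oracle calls follows from the iteration count and the formula for $M$.

It remains to prove statement 3. The masses of the $\mu_j$ are at most $\Theta$ and $K$ is compact, so the sequence is weakly relatively compact. Let $\mu$ be the limit of a subsequence. By (7) and continuity, $\int\tau\,d\mu=1$ and $\int Th\,d\mu=0$ for every hinge. By density, $\mu$ is feasible to (P). Along this subsequence, lower semi-continuity and (7) give

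$$\rho^*\le\int c\,d\mu\le\liminf_j\int c\,d\mu_j\le\liminf_j\rho_j\le\limsup_j\rho_j\le\rho^*.$$

Hence $\mu$ is optimal. Every subsequence contains a convergent one, so $\rho_j\to\rho^*$.

If the $u_j$ are uniformly bounded, take upper limits in $\rho_j\tau(z)+u_j(x)\le c(z)+\int u_j\,dQ(\cdot|z)$. Fatou's lemma shows that $(\rho^*,\limsup_ju_j)$ is feasible to (D), and therefore optimal. Under (R), sum the dual constraints along a path from $x$ to $x'$. Since $\rho_j\ge-1$, the difference $u_j(x)-u_j(x')$ is at most the cost of the path plus its duration. This gives the required uniform bound. □

We can now express the gap in terms of the number of basis functions.

**Corollary 1.** Fix a problem satisfying A1–A4 for which (D) has an optimal solution $(\rho^*,u^*)$. Let $\bar n$ be the second bound in (9), so that with probability at least $1-\beta$ at most $\bar n$ hinges are generated. The following hold as $\epsilon\to0$.

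1. If $\|u^*\|_{\mathcal H}<\infty$, then $\rho^*-\rho=O(\bar n^{-1/2-3/(2q)}\log^3\bar n)$.
2. If $u^*$ extends to a function in $C^\alpha$ with $0<\alpha<\sigma$, then $\rho^*-\rho=O(\bar n^{-\alpha/q}\log^3\bar n)$.

*Proof.* We have $\epsilon=C_qm^3\bar n^{-\sigma/q}$ and $m=O(\log\bar n)$. The first statement is (8) with $v=u^*$.

For the second, take a compactly supported extension of $u^*$. Let $v_j$ be its convolution with $2^{jq}\psi(2^j\cdot)$, where the Fourier transform of $\psi$ is smooth, compactly supported and equal to 1 near the origin. By the standard Jackson estimates, $u^*-v_j$ is $O(2^{-j\alpha})$ in both $L_\infty$ and $L_2$. The difference $v_{j+1}-v_j$ has frequencies of size $O(2^j)$, so its $H^\sigma$ norm is $O(2^{j(\sigma-\alpha)})$. Summing and using (2) gives $\|v_j\|_{\mathcal H}=O(2^{j(\sigma-\alpha)})$. The supremum in (8) is at most $2\|u^*-v_j\|_\infty$. Choosing $2^{-j\sigma}$ of order $\epsilon$ gives $\rho^*-\rho=O(\epsilon^{\alpha/\sigma})$. □

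By Proposition 1, neither exponent can be improved uniformly over the corresponding class. A logarithmic gap remains. Our bounds count basis functions and oracle calls. As in the KA algorithm, both separation problems are nonconvex. The value of $M$ is of order $\epsilon^{-18}$ up to logarithms and has not been optimized, so we make no claim about practical running time.

### 5.1 Failure of the Unperturbed Algorithm

In each iteration the KA algorithm solves (P) with flow balance imposed only on the current hat functions, together with the dual of this problem. It then adds the ridge vector and breakpoints of a hat function $H$ that maximizes $|\int TH\,d\mu|$ to a given tolerance. Ties may be broken arbitrarily in both steps.

**Proposition 4.** For every $q\ge2$ there is a deterministic SMDP with $\rho^*=1/9$ that satisfies B1–B10 of Klabjan and Adelman (2007) and has the following properties.

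1. In some run of the KA algorithm with exactly solved subproblems, every objective value is 0. No primal limit point is optimal, and neither is the upper limit of any subsequence of the dual solutions.
2. In another such run, the objective value is 0 and the generated breakpoints are $(1/3,2/3,1)$ in each of the first $\lceil e^{q/18}\rceil$ iterations.
3. Algorithm 2 with $\bar\rho=1$ and $\epsilon=1/(720q)$ returns $\rho\ge1/18$. With probability at least $1-\beta$ it generates $O(q^4\log^2q)$ hinges.

*Proof.* Let $X=A$ be the unit ball, $K=X\times A$, $s(x,a)=a$ and $\tau=1$. Put

$$f(x)=(|x|-2/3)^2,\qquad c(x,a)=\big(1/9+f(x)-f(a)\big)_+.$$

The data are continuous, $X$ is a convex body, and all states communicate in one step. Assumptions B1–B10 follow directly. The pair $(1/9,f)$ is feasible to (D), and staying in one state costs $1/9$. Hence $\rho^*=1/9$.

For a unit vector $e$, let $\mu_e$ put mass $1/2$ on each of the pairs $(2e/3,e/3)$ and $(2e/3,e)$. Its cost is 0, and it balances every function that is affine on the segment $[e/3,e]$. If all current hat functions are affine there, then $\mu_e$ and $(\rho,u)=(0,0)$ are optimal for the restricted problems. The row generation routine of the KA algorithm can return them when started from the support of $\mu_e$. If $r\cdot e>0$, the hat function with ridge vector $r$ and breakpoints $(r\cdot e)(1/3,2/3,1)$ has $\int TH\,d\mu_e=1$. This is the largest possible value. Both runs start with no hat functions.

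For statement 1, always let $r$ be the first coordinate vector. In iteration $k$ choose $e$ with $r\cdot e=4^{-k}$. All earlier breakpoints exceed $4^{-k}$, so all current hat functions are affine on $[e/3,e]$. This remains true when breakpoints with a common ridge vector are merged. Since $c$ is continuous, all primal limit points have cost 0. All dual functions are 0, and $(1/9,0)$ is infeasible.

For statement 2, take a maximal family of unit vectors $e_k$ with pairwise inner products at most $1/3$. The caps $\{e:e\cdot e_k>1/3\}$ cover the sphere, and each has normalized measure at most $\exp(-q/18)$ (Ball, 1997, Lemma 2.2). So the family has at least $\exp(q/18)$ members. In iteration $k$ use $r=e=e_k$. On $[e_k/3,e_k]$ we have $e_i\cdot x\le1/3$ for $i<k$, so the earlier hat functions are affine there.

For statement 3, let $r$ be uniform on the sphere. On $[-1,1]$ we have $t^2=1-2(t+1)_++2\int_{-1}^1(t-b)_+\,db$. Hence $|x|^2=q\,\mathbb E(r\cdot x)^2$ has variation norm at most $6q$. Also $|x|=\mathbb E(r\cdot x)_+/\mathbb E(r_1)_+$ and $\mathbb E(r_1)_+\ge\frac12\mathbb E r_1^2=1/(2q)$. Thus $\|f\|_{\mathcal H}\le6q+8q/3\le9q$. By (8), $\rho^*-\rho\le40q\epsilon=1/18$, and (9) gives the count. □

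## A Proof of Lemma 1

We use two known facts. First, the sets $\{f>0\}$, with $f$ ranging over a translate of a $k$-dimensional space of functions, form a class of VC dimension at most $k$ (Wenocur and Dudley, 1981). Second, let a class of sets have VC dimension at most $q$, and let $0<\delta\le1$. For any probability measure, the class has a $\delta$-net of size at most $C_q\delta^{-q}$ with respect to the measure of the symmetric difference (Haussler, 1995).

Write $\tilde x=(x,-1)$. Every hinge equals $t(\theta\cdot\tilde x)_+$ with $0<t\le1$ and $\theta$ on one of the $2(q+1)$ facets of $[-1,1]^{q+1}$. Fix a facet $\{\theta_{i_0}=\varsigma\}$, where $\varsigma=\pm1$. For $\theta$ in this facet, the sets $E_\theta=\{a\in\mathbb R^{q+1}:\theta\cdot a>0\}$ form a class of VC dimension at most $q$.

Let $\omega_1$ be the image of $\omega$ under $x\mapsto\tilde x$. Let $\omega_2$ be the law of $e_i-t\varsigma e_{i_0}$, where $e_i$ are the coordinate vectors, $i\ne i_0$ is uniform, and $t$ is independent and uniform on $[-1,1]$. Since $\theta\cdot(e_i-t\varsigma e_{i_0})=\theta_i-t$,

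$$\omega_2(E_\theta\triangle E_{\theta'})=\|\theta-\theta'\|_1/(2q).$$

Take a $\delta$-net for $(\omega_1+\omega_2)/2$. Every $\theta$ in the facet then has a net point $\theta'$ with

$$\omega_1(E_\theta\triangle E_{\theta'})\le2\delta,\qquad\|\theta-\theta'\|_1\le4q\delta.$$

The functions $(\theta\cdot\tilde x)_+$ and $(\theta\cdot\tilde x)\mathbf 1\{\tilde x\in E_{\theta'}\}$ agree unless $\tilde x\in E_\theta\triangle E_{\theta'}$. There they differ by $|\theta\cdot\tilde x|\le|(\theta-\theta')\cdot\tilde x|\le4q\delta$. Their squared distance in $L_2(\omega)$ is thus at most $32q^2\delta^3$.

Let $U$ be spanned by the functions $\tilde x_i\mathbf 1\{\tilde x\in E_{\theta'}\}$, over all $i$, all facets and all net points. Then $\dim U\le C'\delta^{-q}$ with $C'$ depending only on $q$. If $j\ge2C'$, choose $\delta=(2C'/j)^{1/q}$. For smaller $j$, take $U=\{0\}$ and use $|h|\le2$. □

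## B Proof of Proposition 1

Let $X=A$ be the unit ball, $K=X\times A$, $s(x,a)=a$, $\tau=1$ and $c(x,a)=1+f(x)-f(a)$. Here $f$ is a continuous function with $|f|\le1/2$, chosen below. Then $\rho^*=1$ and $(1,f)$ is optimal to (D). Every feasible $(\rho,u)$ satisfies

$$1-\rho\ge\sup_X(f-u)-\inf_X(f-u)=2\min_{w_0\in\mathbb R}\|f-u-w_0\|_\infty.\tag{13}$$

Choose points $x_1,\dots,x_N\in X$ with pairwise distances greater than $2t$, where $t=c_qN^{-1/q}\le1$ and $c_q>0$. A combination $u$ of $n$ hat functions is a combination of $3n$ positive parts of affine functions. By the VC bound in Appendix A and Sauer's lemma, there are at most $(N+1)^{3n(q+1)}$ possibilities for the sets of points on which these affine functions are positive. Once these sets are fixed, the vector $(u(x_i)+w_0)_i$ lies in a linear space of dimension at most $3n(q+1)+1$. By the same bound, the sets $\{i:u(x_i)+w_0>0\}$ therefore number at most $(N+1)^{6n(q+1)+1}$ in total.

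This is less than $2^N$ for $N=\lceil C_qn\log n\rceil$ with $C_q$ large enough. Choose a subset that does not occur, and put $\varsigma_i=1$ on it and $\varsigma_i=-1$ off it. Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. Define

$$f(x)=c_0t^\alpha\sum_{i=1}^N\varsigma_i\,\psi\big((x-x_i)/t\big).$$

For all $u$ and $w_0$ there is an $i$ with $|f(x_i)-u(x_i)-w_0|\ge c_0t^\alpha$. Statement 2 now follows from (13).

The summands have disjoint supports, so $\|f\|_{C^\alpha}\le C_{q,\alpha}c_0$. If $\alpha=\sigma$, the boundedness of $Nt^q$ gives $\|f\|_{L_2}\le C_qc_0t^\sigma$. Since $2\sigma=q+3$ is an integer, it also gives $\|f\|_{H^{2\sigma}}\le C_qc_0t^{-\sigma}$. Hence

$$\|f\|_{H^\sigma}^2\le C_q\|f\|_{L_2}\|f\|_{H^{2\sigma}}\le C_qc_0^2.$$

By (2), a sufficiently small $c_0=c_0(q,\alpha)$ gives statement 1 and $|f|\le1/2$. □

## C Proof of Lemma 2

We may assume $|Y|\ge2$. For $v\in\mathbb R^Y$ put $Z_y=\xi\cdot y+v_y$, and let $P_y(v)$ be the probability that $y$ maximizes $Z$. Ties have probability zero.

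**Claim 1.** If $a\in\mathbb R^Y$ and $\|a\|_\infty\le1/m$, then

$$F(v+a)\le F(v)+a\cdot P(v)+5m\sum_yP_y(v)\,a_y^2.$$

Let $D_y=Z_y-\max_{y'\ne y}Z_{y'}$. This variable has no atoms, and $\Pr(D_y\ge0)=P_y(v)$. For $t\ge0$, replacing $\xi$ by $\xi+ty$ raises $D_y$ by at least $2t$, because $y\cdot(y-y')\ge2$ for $y'\ne y$. It changes the density by a factor of at most $e^{mt}$. Hence for every real $b$,

$$\Pr(D_y\ge b+2t)\ge e^{-mt}\Pr(D_y\ge b).$$

Taking $b=-2t$ and $b=0$ gives, for $mt\le1$,

$$\Pr(|D_y|\le2t)\le(e^{mt}-e^{-mt})P_y(v)\le\tfrac52\,mt\,P_y(v).\tag{14}$$

Let $y_0$ maximize $Z_y$ and let $y_1$ maximize $Z_y+a_y$. Then $F(v+a)-F(v)-a\cdot P(v)$ is the expectation of

$$V=(a_{y_1}-a_{y_0})-(Z_{y_0}-Z_{y_1})\ge0.$$

If $y_0=y_1$, then $V=0$. Otherwise let $y$ be whichever of $y_0,y_1$ has the larger $|a_y|$. Then $V\le2|a_y|$ and $|D_y|\le Z_{y_0}-Z_{y_1}\le2|a_y|$. Thus

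$$\mathbb EV\le\sum_y2|a_y|\Pr(|D_y|\le2|a_y|),$$

and (14) proves the claim.

Suppose now that $\bar p=(p+p')/2$ is strictly positive. The function $F(v)-v\cdot\bar p$ is continuous, is invariant under adding a constant to $v$, and is at least $(\min_y\bar p_y)(\max_yv_y-\min_yv_y)$. So it attains its infimum $\Gamma(\bar p)$ at some $v$. Minimality and Claim 1 give $a\cdot(P(v)-\bar p)\ge-5m\|a\|_\infty^2$ for all small $a$, which forces $P(v)=\bar p$.

Take $a_y=(p_y-p'_y)/(10m(p_y+p'_y))$ and write $\Delta=\Delta(p,p')$. Using $v+a$ in the definition of $\Gamma(p)$ and $v-a$ in that of $\Gamma(p')$, we obtain from Claim 1

$$\Gamma(p)+\Gamma(p')\le2\Gamma(\bar p)+10m\sum_y\bar p_ya_y^2-a\cdot(p-p')=2\Gamma(\bar p)+\frac\Delta{20m}-\frac\Delta{10m}.$$

This is the required inequality.

In general, mix $p$ and $p'$ with weight $t$ on the uniform vector and let $t\downarrow0$. The function $\Delta$ is continuous. The function $\Gamma$ is finite, concave and upper semi-continuous, so it is continuous along segments. The inequality therefore passes to the limit. □
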